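# The Gardner problem with a prescribed noise bandwidth: a sharp bound on the lock-in range of type 2 phase-locked loops of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest lock-in frequency $\omega_l$ that a type 2 PLL with noise bandwidth $B_L$ can have when its linear loop filter is of arbitrary order. For every phase detector characteristic that lies on $(-\pi,\pi)$ between zero and its tangent at the origin, we prove that $\omega_l\le\frac{9\pi}{4}B_L$. The constant is best possible, and it is the exact supremum of $\omega_l/B_L$ for the sawtooth characteristic. For the triangular characteristic, every filter gains less than 17% over the critically damped second-order loop of the same bandwidth. The gain is less than 1.1% if the phase error must stay below $3\pi/2$ instead of $2\pi$. Weaker bounds of this kind are proved for the sinusoidal characteristic.

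## 1. Introduction

A phase-locked loop (PLL) has to reject input noise and to follow abrupt changes of the reference frequency. The first ability is measured by the noise bandwidth $B_L$. The second is measured by the lock-in range $[0,\omega_l)$, within which such changes cause no cycle slipping. When F. Gardner introduced the lock-in concept, he related it to the loop bandwidth by a rule of thumb [Gardner, 1966].

A rigorous definition of the lock-in range is given in [Leonov *et al.*, 2015; Kuznetsov *et al.*, 2017]. For second-order loops the range can be found from a saddle separatrix [Huque & Stensby, 2011; Aleksandrov *et al.*, 2016; Blagov *et al.*, 2021]. Our starting point is the work of Kuznetsov *et al.* [2021]. They obtained an exact formula for a proportional-integral (PI) filter and a piecewise-linear phase detector, and named higher-order filters and discontinuous detectors as the next step.

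These works evaluate a given loop. A designer also needs to know whether another filter would give a much wider lock-in range with the same noise. The classical synthesis of Jaffe and Rechtin [1955] does not answer this question, because it minimizes a quadratic cost in the linearized model, where cycles cannot slip. Lyapunov functions guarantee the absence of slipping, so they bound $\omega_l$ from below. What is needed is a proof that every filter of a given bandwidth slips after a sufficiently large frequency step.

We prove such a statement for the nonlinear model, with the sharp constant $9\pi/4$ for detectors satisfying a sector condition. We then show that, for the standard detectors, the second-order loop is close to the optimum over filters of all orders. We are not aware of earlier bounds of either kind.

## 2. Mathematical Model and Stability Analysis

The baseband model of an analog PLL is

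$$
\dot x=Ax+b\,v_e(\theta_e),\qquad 
\dot\theta_e=\omega_e^{\rm free}-K_{\rm vco}\big(c^*x+d\,v_e(\theta_e)\big). \tag{1}
$$

Here $\theta_e$ is the phase error, $\omega_e^{\rm free}$ is the frequency error and $K_{\rm vco}>0$ is the oscillator gain. The quadruple $(A,b,c,d)$ is a minimal realization of the loop filter $F(s)=c^*(sI-A)^{-1}b+d$.

The phase detector (PD) characteristic $v_e$ is $2\pi$-periodic and piecewise Lipschitz. At its jumps, solutions are understood in the sense of Filippov. Throughout the paper we assume that

$$
k=v_e'(0)>0,\qquad 0\le\theta\,v_e(\theta)\le k\theta^2\quad\text{for }|\theta|<\pi. \tag{2}
$$

Condition (2) holds for the sinusoidal characteristic and for the sawtooth characteristic, $v_e(\theta)=\theta/\pi$ on $(-\pi,\pi)$. It also holds for the piecewise-linear family

$$
v_e(\theta)=\begin{cases}k\theta,&|\theta|\le 1/k,\\[2pt] 
\dfrac{\pi-\theta}{\pi-1/k},&1/k\le\theta\le2\pi-1/k,\end{cases}\qquad k>\frac1\pi . \tag{3}
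$$

The value $k=2/\pi$ gives the triangular characteristic.

### 2.1. Local stability and noise bandwidth

The linearized loop has the transfer function

$$
H(s)=\frac{kK_{\rm vco}F(s)}{s+kK_{\rm vco}F(s)} .
$$

**Definition 1.** A filter is *admissible* if $F$ has a pole at the origin and all poles of $H$ have negative real parts. With $h$ the impulse response of $H$, the *noise bandwidth* is

$$
B_L=\int_0^\infty|H(2\pi if)|^2df=\frac12\int_0^\infty h(t)^2dt .
$$

Thus loops of type 2 and higher are included, and the filter itself may be unstable or nonminimum-phase. As usual, $B_L$ is measured in Hz and frequency errors in rad/s. In the linearized model, the output phase variance caused by white input noise is proportional to $B_L$ [Gardner, 2005].

With an admissible filter, system (1) has an equilibrium with $\theta_e=0$ for every $\omega_e^{\rm free}$. We call it and its $2\pi$-shifts the *locked states*.

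For the PI filter $F(s)=(1+s\tau_2)/(s\tau_1)$ we have

$$
B_L=\frac{\omega_n}{2}\Big(\zeta+\frac1{4\zeta}\Big),\qquad 
\omega_n=\sqrt{\frac{kK_{\rm vco}}{\tau_1}},\qquad\zeta=\frac{\omega_n\tau_2}{2}. \tag{4}
$$

### 2.2. Global stability

The *pull-in range* is the largest interval $[0,\omega_p)$ of values $|\omega_e^{\rm free}|$ for which every trajectory tends to an equilibrium. The following standard passivity argument (cf. [Leonov & Kuznetsov, 2014]) covers all loops used in our lower bounds.

**Lemma 1.** *Let $v_e$ be sinusoidal, sawtooth or of the form (3). Let $kK_{\rm vco}F(s)=K/s+F_1(s)$, where $K>0$, $F_1$ is stable, and $\operatorname{Re}F_1\ge c_0>0$ on the imaginary axis. Then the pull-in range is infinite.*

*Proof.* Put $u=v_e(\theta_e)/k$. After a shift of the integrator state $\xi$, the system reads

$$
\dot\xi=u,\qquad \dot\theta_e=-K\xi-F_1u-\beta(t),
$$

where the free response $\beta$ decays exponentially. Multiply the second equation by $u$ and integrate. The primitive of $v_e$ is bounded, and $\int_0^Tu\,F_1u\ge c_0\int_0^Tu^2$ by Parseval's identity. Hence $\xi$ and $\dot\theta_e$ are bounded and $u\in L^2$.

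Outside any neighbourhood of $\pi\mathbb Z$ of fixed radius, $|v_e|$ is bounded away from zero. Therefore $\theta_e$ tends to a point of $\pi\mathbb Z$. The state of $F_1$ tends to zero because $u\in L^2$. Integrating the second equation over $[t,t+1]$ now gives $\xi(t)\to0$. ∎

## 3. The lock-in range of type 2 PLLs with a given noise bandwidth

**Definition 2.** Let $\Theta\in[\pi,2\pi]$. The *lock-in range with threshold $\Theta$* is the largest interval $[0,\omega_l)$ in the pull-in range with the following property. If the loop is locked and $\omega_e^{\rm free}$ jumps between two values in $(-\omega_l,\omega_l)$, then the loop returns to a locked state and $\sup_{t>0}|\theta_e(t)-\theta_e(0)|<\Theta$.

For $\Theta=2\pi$ this is the lock-in range of [Kuznetsov *et al.*, 2021]. For $\Theta=\pi$ the phase error may not reach the unstable null of the detector. For characteristic (3), the threshold $2\pi-1/k$ forbids entering the linear zone of the next locked state. Clearly $\omega_l$ is nondecreasing in $\Theta$.

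**Remark 1.** For the PI filter with characteristic (3) or the sinusoidal one, the threshold does not matter. In the time $\omega_nt$, the response to a frequency step $\omega$ satisfies

$$
\dot\theta_e=\xi-2\zeta u,\qquad\dot\xi=-u,\qquad u=v_e(\theta_e)/k,\qquad \theta_e(0)=0,\quad\xi(0)=\omega/\omega_n .
$$

The separatrix entering the saddle $(\theta_e,\xi)=(\pi,0)$ from the left is a graph over $[0,\pi]$. Let $S_0$ be its height at $\theta_e=0$.

If $\xi(0)>S_0$, the trajectory passes $\pi$ with $\xi>0$ and goes on to $2\pi$. If $0<\xi(0)<S_0$, it stays below the separatrix and cannot reach $\pi$. At each return to $\theta_e=0$ we have $|\xi|<\xi(0)$, because $\xi^2/2+\int_0^{\theta_e}v_e/k$ decreases. By symmetry and Lemma 1, the trajectory tends to the origin with $\sup|\theta_e|<\pi$. Hence $\omega_l=\omega_nS_0/2$ for every $\Theta$.

For characteristic (3) and $\zeta=1$, Theorem 1 of [Kuznetsov *et al.*, 2021] (the case $a^2k=4$ there) states that $\omega_l=\frac12\omega_n\sqrt{\pi/k}\,\exp(1/\sqrt{\pi k})$. By (4), this critically damped loop has

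$$
\frac{\omega_l}{B_L}=\gamma(k):=\frac45\sqrt{\frac\pi k}\,\exp\frac1{\sqrt{\pi k}} . \tag{5}
$$

A change of time scale multiplies $\omega_l$ and $B_L$ by the same factor. So the design problem for a given detector is to find

$$
\Gamma(\Theta)=\sup\{\omega_l/B_L:\ F\text{ is admissible}\}.
$$

**Theorem 1.** *For every PD characteristic satisfying (2), every admissible filter and every $\Theta\in[\pi,2\pi]$,*

$$
\omega_l\le\frac{9\pi}{4}B_L .
$$

*For the sawtooth characteristic, $\Gamma(\Theta)=9\pi/4$. For characteristic (3), $\Gamma(\Theta)\ge9/(4k)$, so the constant is also best possible in the class of continuous characteristics. Both lower bounds are approached by type 2 loops with an infinite pull-in range.*

**Theorem 2.** *For characteristic (3) with $1/\pi<k\le2/\pi$ and for $\pi\le\Theta\le2\pi-1/k$,*

$$
\gamma(k)\le\Gamma(\Theta)\le1.04\,\gamma(k). \tag{6}
$$

*For the triangular characteristic,*

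$$
3.604<\gamma(2/\pi)\le\Gamma(\pi)\le\Gamma(3\pi/2)<3.642,\qquad\Gamma(2\pi)\le\frac{4\pi}3 . \tag{7}
$$

**Theorem 3.** *For the sinusoidal characteristic, $\Gamma(\pi)\le3.16$ and $\Gamma(2\pi)\le3.85$. The PI filter with $\zeta=3/4$ gives $\omega_l>2.90\,B_L$.*

The proofs are given in Appendix A. They treat the loop as a convolution equation in which the filter enters only through $h$.

**Remark 2.** The proofs of the upper bounds use neither global stability nor convergence of the transient. They show that any single positive step larger than $2B_L$ times the stated constant drives the phase error beyond the threshold. They therefore also bound the pull-out frequency of loops that are not globally stable. Of the filter they need only $h\in L^1\cap L^2$ and $\int h=1$, so loop delays are allowed as well.

## 4. Conclusions

The table summarizes the results for $\omega_l/B_L$. The PI filter has $\zeta=1$ in the first row and $\zeta=3/4$ in the second.

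| PD characteristic | Lower bound | Upper bound, $\Theta=\pi$ | Upper bound, $\Theta=2\pi$ |
|---|---|---|---|
| triangular | $3.604$ (PI filter) | $3.642$ | $4\pi/3\approx4.189$ |
| sinusoidal | $2.90$ (PI filter) | $3.16$ | $3.85$ |
| sawtooth | $9\pi/4\approx7.069$ | $9\pi/4$ | $9\pi/4$ |

For the sawtooth detector, the supremum is approached by impulse responses tending to $h(t)=\frac2T(1-t/T)_+$. For the triangular detector and $\Theta\le3\pi/2$, the second-order formula of Kuznetsov *et al.* [2021] gives the optimum over all orders to within 1.1%.

A common engineering estimate for the triangular detector is $\omega_l\approx K_{\rm vco}\tau_2/\tau_1=\pi\zeta\omega_n$ [Best, 2007]. Kuznetsov *et al.* [2021] noted that it crosses the exact value for the PI loop. By (4), the estimate equals $8\pi\zeta^2B_L/(4\zeta^2+1)$, which exceeds $\frac{4\pi}3B_L$ when $\zeta>1/\sqrt2$. For such damping it predicts a range that no admissible filter of the same bandwidth can provide.

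The exact value of $\Gamma$ is found here only for the sawtooth detector. We do not know whether $\Gamma(2\pi)$ exceeds $\Gamma(\pi)$ for the other two. Near-optimality of the PI filter for steep characteristics, $k>2/\pi$, is not claimed.

## Appendix A. Proofs of Theorems 1–3

### A.1. The integral equation

Apply a step $\omega>0$ to a locked loop. Write $\theta=\theta_e$ and put

$$
u=v_e(\theta)/k,\qquad\phi=\omega t-\theta,\qquad w=\phi+u,\qquad N=2B_L=\|h\|_2^2 .
$$

At a jump of $v_e$, the value $ku$ lies between the one-sided limits. The oscillator phase $\phi$ is the response of $kK_{\rm vco}F(s)/s$ to the input $u$. Therefore

$$
\phi=h*w,\qquad\phi(t)^2\le NQ(t),\qquad Q(t)=\int_0^tw^2 . \tag{A.1}
$$

Every step smaller than $2\omega_l$ is allowed by Definition 2. To prove $\Gamma(\Theta)\le C$, it is thus enough to show that

$$
|\theta(t)|\le\Theta\ \text{ for all }t\ge0\quad\Longrightarrow\quad\omega\le CN .
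$$

The ratio $\omega/N$ does not depend on the time scale, which we choose separately in each proof. Inequalities for $w$ are understood almost everywhere. Condition (2) and periodicity give

$$
\begin{aligned}
\omega t-2\pi\le w\le\omega t\quad&\text{if }0\le\theta\le2\pi,\\
w\ge\phi\quad&\text{if }0\le\theta<\pi,\\
w\le\phi\quad&\text{if }\pi<\theta\le2\pi .
\end{aligned} \tag{A.2}
$$

**Lemma 2.** *As long as $0<t<3/N$ and $\theta$ has not reached $\pi$, we have $\theta>0$, $|w|\le\omega t$ and $\phi^2\le N\omega^2t^3/3$. If $v_e$ is continuous, this remains true as long as $t<3/N$ and $\theta$ has not exceeded $\pi$.*

*Proof.* For small $t$ we have $|w|\le|\phi|+|\theta|\le\omega t+2|\phi|$. Hence (A.1) gives $\phi=O(t^{3/2})$, and $|\phi|<\omega t$ initially. While this inequality holds, $\theta>0$, and (A.2) gives $|w|\le\omega t$. Then $\phi^2\le N\omega^2t^3/3<\omega^2t^2$, so the inequality persists. For continuous $v_e$, the bound $w\ge\phi$ also holds at $\theta=\pi$. ∎

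### A.2. Proof of Theorem 1

**Upper bound.** Let $\omega=1$, and suppose that $N<4/(9\pi)$ and $|\theta|\le2\pi$ for all $t$.

*Step 1: an early arrival at $\pi$.* Let $t_1\le\infty$ be the first time at which $\theta=\pi$. Put

$$
\eta=(\pi-t_1)_+,\qquad\nu^2=\int_0^\pi h_-^2 ,
$$

where the subscripts $\pm$ denote positive and negative parts.

Suppose $\eta>0$, so that $\phi(t_1)=-\eta$. On $[0,t_1]$ we have $w_+\le t$ and $w_-\le\phi_-$. Since $-\phi\le h_-*w_++h_+*w_-$, the number $\mu=\max_{[0,t_1]}\phi_-$ satisfies

$$
\mu\le\nu\sqrt{\pi^3/3}+\sqrt{\pi N}\,\mu .
$$

As $\sqrt{\pi N}<2/3$ and $\eta\le\mu$, this gives the first of the estimates

$$
\eta^2\le3\pi^3\nu^2,\qquad\eta^2\le\tfrac4{27}t_1^2 . \tag{A.3}
$$

The second follows from Lemma 2. Both are trivial when $\eta=0$.

*Step 2: the interval $[0,3\pi]$.* While $\theta\ge0$, Lemma 2 and (A.2) give $|w|\le t$, except possibly on $[t_1,\pi]$, where $|w|\le2\pi-t$. Hence

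$$
Q(t)\le t^3/3+2\pi\eta^2 . \tag{A.4}
$$

For $t_1\le t\le3\pi$ this yields $\phi^2\le(\frac49+\frac89\cdot\frac4{27})t^2<t^2$. So $\theta$ remains positive, and (A.4) holds up to $t=3\pi$.

*Step 3: the slip.* Let $t\ge3\pi$ and suppose that $\theta\ge0$ on $[0,t]$. By (A.2), $w\ge0$ on $[t-\pi,t]$. The negative part of $h$ on $[0,\pi]$ then only decreases $\phi(t)$, so

$$
\phi(t)\le\Phi(t):=\sqrt{(N-\nu^2)Q(t)} .
$$

By (A.3) and (A.4),

$$
\Phi(3\pi)^2\le(N-\nu^2)(9\pi^3+6\pi^4\nu^2)\le9\pi^3N<4\pi^2 .
$$

Thus $\theta(3\pi)>\pi$. While $\theta$ stays above $\pi$, we have $0\le w\le\phi\le\Phi$, and hence $(\Phi^2)'\le N\Phi^2$. It follows that

$$
\theta(t)>t-2\pi\exp\frac{2(t-3\pi)}{9\pi}.
$$

On $[3\pi,\,3\pi+9\pi\ln\frac32]$ the right-hand side increases from $\pi$ to $\pi(9\ln\frac32-\frac32)>2.14\pi$. So the inequality $\theta>\pi$ persists on this interval, and $\theta$ exceeds $2\pi$. This is a contradiction.

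**Lower bound.** Absorb $kK_{\rm vco}$ into the filter. Let $\tau$ be a gamma-distributed random variable with mean $1$ and integer shape $n$. Put

$$
h_n(t)=c_n\mathbb E(\tau-t)_+,\qquad c_n=\frac{2n}{n+1},\qquad 
H_n(s)=c_n\frac{s-1+(1+s/n)^{-n}}{s^2}.
$$

The moments of $\tau$ and Minkowski's inequality give

$$
\int h_n=1,\qquad E_n:=\int t\,h_n=\frac{n+2}{3n},\qquad
\|h_n\|_2^2\le\frac{c_n^2}{3}\big(\mathbb E\tau^{3/2}\big)^2\le\frac{c_n^2}{3}\mathbb E\tau^2<\frac43 .
$$

The linear error response to a unit step, $e_n=t-h_n*t$, increases from $0$ to $E_n$.

Next we check passivity. The function

$$
sH_n(s)=c_n\Big(1-\int_0^\infty e^{-st}\,\mathbb P(\tau>t)\,dt\Big)
$$

has positive real part for $\operatorname{Re}s\ge0$, $s\ne0$. So $Y_n=1/(sH_n)-1/s$ is analytic in the closed right half-plane, with $Y_n(0)=E_n$ and $Y_n(\infty)=1/c_n$. Its real part is positive on the imaginary axis. By the minimum principle, it is bounded away from zero in the whole half-plane. Hence $G_n=1/Y_n$ is proper and stable, and its real part is also bounded away from zero there. By construction, $H_n=G_n/(s+G_n)$.

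Now take the filter

$$
F=G_n+\delta+\delta G_n/s,\qquad\delta>0 .
$$

It has a simple pole at the origin and satisfies Lemma 1 for small $\delta$. Since $s+F=(s+G_n)(1+\delta/s)$, its closed loop and its linear error response are

$$
H=H_n+\frac{\delta(1-H_n)}{s+\delta},\qquad e(t)=\int_0^te^{-\delta(t-s)}e_n'(s)\,ds .
$$

Thus $F$ is admissible, $\|h-h_n\|_2\le\sqrt{2\delta}$, $0\le e\le E_n$ and $e(t)\to0$. For small $\delta$ we have $B_L<2/3$.

A step with $|\omega|<1/(kE_n)$ keeps the phase error in the linear zone $|\theta|<1/k$, where $k=1/\pi$ for the sawtooth. Consequently $\omega_l/B_L\ge3/(4kE_n)$, which tends to $9/(4k)$ as $n\to\infty$. ∎

### A.3. Two auxiliary statements

The first statement is used for the threshold $2\pi$.

**Lemma 3.** *Let $N<N_0$. Let $W$ and $\Phi$ be continuous on $[0,T]$ and positive on $(0,T]$, with $N_0\int_0^tW^2\le\Phi(t)^2$. Suppose that $|\phi|\le\Phi$ near $t=0$, and that $|\phi(t)|\le\Phi(t)$ implies $|w(t)|\le W(t)$. Then $|\phi|<\Phi$ on $(0,T]$.*

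*Proof.* If $|\phi|\le\Phi$ on $[0,t]$, then (A.1) gives $\phi(t)^2\le(N/N_0)\Phi(t)^2$. The claim follows by continuity. ∎

The second statement is an identity. It adapts an idea from linear control, where evaluating transforms at an unstable pole gives bounds on overshoot and on the $H_2$ norm [Middleton, 1991; Braslavsky *et al.*, 2007]. In our applications that pole is an unstable eigenvalue of the saddle.

Fix $q\in(0,1)$ and put $\rho=1-q$. Since $H(0)=1$ and $H(+\infty)=0$, we can choose the time scale so that $H(1)=q$. Define

$$
p(t)=\int_0^\infty e^{-s}h(t+s)\,ds .
$$

Then $p,p'\in L^2$ and $h=p-p'$, so

$$
p(0)=q,\qquad N=q^2+\int_0^\infty(p^2+p'^2). \tag{A.5}
$$

**Lemma 4.** *Let $\theta$ be bounded. Put $\chi=\rho\theta+qu$ and $M(t)=\int_0^\infty e^{-s}\chi(t+s)\,ds$. Then*

$$
M'=M-\chi,\qquad M(t)=\rho\omega(t+1)-(p*w)(t). \tag{A.6}
$$

*Proof.* The first identity is immediate. For the second, split the integral $\phi(t+s)=\int_0^{t+s}h(t+s-\sigma)w(\sigma)\,d\sigma$ at $\sigma=t$. Since $w$ grows at most linearly, Fubini's theorem gives

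$$
\int_0^\infty e^{-s}\phi(t+s)\,ds=(p*w)(t)+q\int_0^\infty e^{-s}w(t+s)\,ds .
$$

It remains to note that $\phi-qw=\rho\omega t-\chi$. ∎

For $q=1/2$ we also use $r=p+p'$ and $\varepsilon=\|r\|_2$. By (A.5),

$$
N=\tfrac12+\varepsilon^2,\qquad p=\tfrac12e^{-t}+e^{-t}*r . \tag{A.7}
$$

### A.4. Proof of Theorem 2

The lower bounds follow from (5) and Remark 1. For the upper bounds put

$$
\alpha=1/k,\qquad\rho=\alpha/\pi\in[\tfrac12,1),\qquad q=1-\rho,\qquad E=\alpha/\omega .
$$

Since $\omega/N=\alpha/(EN)$, we need lower bounds for $EN$.

**Reduction to a linear constraint.** Suppose that $|\theta|\le2\pi-\alpha$ for all $t$. Let $T_1\le\infty$ be the first time at which $|\theta|=\alpha$. Up to this time $w=\omega t$, so $\phi^2\le N\omega^2t^3/3$. Two cases are immediate.

- If $T_1\ge3E$, then $\phi(3E)\ge2\omega E$, which gives $EN\ge4/9$.
- If $T_1<3E$ and $\theta(T_1)=-\alpha$, then $\phi(T_1)>\omega T_1$. This gives $NT_1>3$ and $EN>1$.

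In both cases, estimates (A.9) and (A.10) below hold. So assume that $T_1<\infty$ and $\theta(T_1)=\alpha$.

By the choice of $\rho$, we have $\chi=\theta$ for $|\theta|\le\alpha$, and $\chi=\pm\alpha$ on the two adjacent falling segments. Hence $M\le\alpha$ for all $t$, and $M'(T_1)=M(T_1)-\alpha\le0$. On $[0,T_1]$, identity (A.6) reads $M=\omega m$, where

$$
m(t)=\rho+\int_0^tz,\qquad z(t)=\rho-\int_0^tp .
$$

Thus $m\le E$ on $[0,T_1]$ and $z(T_1)\le0$.

Now replace $p$ by $|p|$, and redefine $z$, $m$ and $r$ accordingly. This preserves (A.5), and hence (A.7) when $q=1/2$. It does not increase $z$ or $m$, and it makes $z$ nonincreasing. We obtain

$$
p\ge0,\qquad z(T_1)\le0,\qquad m(t)\le E\quad\text{for all }t\ge0 . \tag{A.8}
$$

**The triangular characteristic, $\Theta=3\pi/2$.** Here $q=\rho=1/2$. By (A.7),

$$
m(t)=1-\tfrac12e^{-t}-(r*\ell)(t),\qquad\ell(t)=t-1+e^{-t}.
$$

Moreover,

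$$
\int_0^T\ell^2=\frac{(T-1)^3+1}3-2Te^{-T}+\frac{1-e^{-2T}}2 .
$$

For $T=8/5$ this integral equals $0.23888\ldots$ Applying (A.8) at $t=0$, and at $t=8/5$ with the Cauchy–Schwarz inequality, we get

$$
E\ge\tfrac12,\qquad E\ge0.899-0.4888\,\varepsilon .
$$

If $\varepsilon^2\ge1/2$, then $EN\ge1/2$. The cubic $(0.899-0.4888\varepsilon)(\frac12+\varepsilon^2)$ has critical points near $0.1557$ and $1.07$. Its minimum on $[0,1/\sqrt2]$ is attained at the first one and exceeds $0.43139$. Hence

$$
EN\ge0.43139, \tag{A.9}
$$

and $\omega/N\le\pi/0.86278<3.642$.

**Proof of (6).** Let $T_0$ be the first zero of $z$, and put $Z=\int_0^{T_0}z$. Then $E\ge\rho+Z$ and $\int_0^{T_0}p=\rho$. Write $p(T_0)=q\xi^2$ with $\xi\ge0$. The Cauchy–Schwarz inequality gives

$$
Z\int_0^{T_0}p^2\ge\Big(\int_0^{T_0}\sqrt z\,z'\Big)^2=\frac49\rho^3,\qquad
\rho\int_0^{T_0}p'^2\ge\Big(\int_0^{T_0}\sqrt p\,p'\Big)^2=\frac49q^3(1-\xi^3)^2 .
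$$

Since $q\le\rho$, we also have $\int_{T_0}^\infty(p^2+p'^2)\ge p(T_0)^2\ge q^3\xi^4/\rho$.

We claim that $\frac49(1-\xi^3)^2+\xi^4\ge\frac25$, that is, $20\xi^6+45\xi^4-40\xi^3+2\ge0$. On $\xi\ge0$ this polynomial is smallest at the root of $2\xi^3+3\xi=2$, which lies in $(0.553,1)$. Its value there is $\frac92-\frac{45}2(1-\xi)^2>0$, as claimed.

Substituting these estimates into (A.5), we get

$$
N\ge q^2+\frac{2q^3}{5\rho}+\frac{4\rho^3}{9Z}.
$$

Multiply by $E\ge\rho+Z$ and apply the Cauchy–Schwarz inequality again. With $y=1-\sqrt\rho\in(0,0.3)$,

$$
\sqrt{EN}\ge q\sqrt{\frac{2+3\rho}5}+\frac23\rho^{3/2}
\ge q\,\frac{2+3\sqrt\rho}5+\frac23\rho^{3/2}
=\frac23-\frac{y^2}5-\frac{y^3}{15}.
$$

Therefore

$$
EN\ge\tfrac49\big(1-\tfrac35y^2-\tfrac15y^3\big). \tag{A.10}
$$

Since $\alpha=\pi\rho$ and $\gamma(k)=\frac45\pi\sqrt\rho\,e^{\sqrt\rho}$, it follows that

$$
\frac{\omega}{N\gamma(k)}\le\frac{45}{16e}\cdot\frac{(1-y)e^y}{1-\frac35y^2-\frac15y^3}.
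$$

We have $(1-y)e^y\le1-\frac{y^2}2-\frac{y^3}3-\frac{y^4}8$. So in the last fraction the numerator exceeds the denominator by at most $\frac{y^2}{10}-\frac{2y^3}{15}-\frac{y^4}8$. This expression increases on $[0,0.3]$ and stays below $0.0044$, while the denominator exceeds $0.94$. The ratio is thus less than $1.0347\cdot1.0047<1.04$.

**The triangular characteristic, $\Theta=2\pi$.** Choose the time scale so that $\omega=\pi$, and measure $\theta$, $\phi$ and $w$ in units of $\pi$. Suppose that $N<3/4$ and $|\theta|\le2$ for all $t$. Now $\theta=t-\phi$, and

$$
w=t-\min\{2,(2\theta-1)_+\}\qquad\text{for }0\le\theta\le2 .
$$

With $s=t-1$ and $W_0=41/32$, put

$$
W(t)=\begin{cases}t,&0\le t\le1,\\ 1+\frac s2-\frac{2s^2}9,&1\le t\le\frac{17}8,\\ \max\{W_0,\,t-2\},&\frac{17}8\le t\le\frac{14}3,\end{cases}
\qquad I(t)=3\int_0^tW^2,\qquad\Phi=\tfrac12\sqrt I .
$$

We first check that $D=(W+t-1)^2-I$ is nonnegative on $[1,14/3]$.

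- For $0\le s\le9/8$ we have $D=s^2\big(\frac{11}{36}-\frac{17}{36}s+\frac{35}{162}s^2-\frac4{135}s^3\big)$. The bracket decreases to $1/180$, and $D=9/1280$ at the right end.
- While $W=W_0$, we have $D'=2(s-s_*)$ with $s_*=\frac32W_0^2-W_0=1.1811\ldots$ Hence $D\ge9/1280-(s_*-9/8)^2>0$.
- For $\sigma=t-2\in[W_0,8/3]$ we have $I=I_0+\sigma^3$ with $I_0=9.374\ldots$ Here $D'=8\sigma+4-3\sigma^2>0$.

Next, let $|\phi(t)|\le\Phi(t)$. If $t\le1$, then $\Phi\le t/2$, so $0\le\theta\le t+\frac12$ and $|w|\le t$. If $t\ge1$, then $2\Phi\le W+t-1\le2t-1$, so $\theta\ge1/2$ and

$$
-W\le t-2\le w\le\max\{t-2,\ 2\Phi+1-t\}\le W .
$$

Also $w=t=W$ near $t=0$, so $|\phi|\le\Phi$ there. Thus Lemma 3 applies with $N_0=3/4$.

At $t=14/3$ we have $I<28.35<256/9$, that is, $\Phi<8/3$. Hence $\theta(14/3)>2$, a contradiction. Therefore $\omega/N\le4\pi/3$. ∎

### A.5. Proof of Theorem 3

**The threshold $\pi$.** Suppose that $|\theta|\le\pi$ for all $t$. Take $q=1/2$ in Lemma 4, and put $X=2M-\omega$ and $g=r*w$. Since $h=2p-r$, identities (A.1) and (A.6) give

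$$
\theta=X+g,\qquad X'=\omega-g-\sin\theta,\qquad X(0)=0 . \tag{A.11}
$$

The inequality $\theta+\sin\theta\le\pi$ implies $X\le\pi-\omega$. In particular $\omega\le\pi$, which settles the case $N\ge1$.

Let $N<1$. On $[0,2.8]$, Lemma 2 gives $0\le\theta\le\pi$ and $|g|\le\varepsilon\omega\,t^{3/2}/\sqrt3$. On each interval of the table below we use the tangent bound $\sin\theta\le\kappa\theta+\beta$, valid on $[0,\pi]$. Let $\psi$ be the continuous function with $\psi'=\kappa\psi$ and $\psi(1)=1$, so that $\psi(2.8)=e^{-1/2}$. The elementary integrals in the table are rounded to five decimals.

| Interval | $\kappa$ | $\beta$ | $\int\psi$ | $\int(1+\kappa)\psi t$ | $\int(1+\kappa)\psi t^2$ |
|---|---|---|---|---|---|
| $[0,0.5]$ | $1$ | $0$ | 0.30643 | 0.16593 | 0.05754 |
| $[0.5,1]$ | $1/2$ | $\sqrt3/2-\pi/6$ | 0.44240 | 0.50460 | 0.39749 |
| $[1,1.8]$ | $0$ | $1$ | 0.80000 | 1.12000 | 1.61067 |
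| $[1.8,2.8]$ | $-1/2$ | $\sqrt3/2+\pi/3$ | 0.78694 | 0.88865 | 2.03941 |

By (A.11), $(\psi X)'\ge\psi(\omega-\beta)-(1+\kappa)\psi g$. Integrating over $[0,2.8]$ and using $X\le\pi-\omega$, we get

$$
\omega\Big(e^{-1/2}+\int\psi-\frac{\varepsilon}{\sqrt3}\int(1+\kappa)\psi\,t^{3/2}\Big)\le\pi e^{-1/2}+\int\beta\psi .
$$

The integral with $t^{3/2}$ is at most the geometric mean of the sums of the last two columns. Hence

$$
\omega\,(2.942-1.915\,\varepsilon)\le4.363 .
$$

The cubic $(2.942-1.915\varepsilon)(\frac12+\varepsilon^2)$ has critical points near $0.203$ and $0.821$. Its minimum on $[0,1/\sqrt2]$ exceeds $1.381$. Thus $\omega/N\le4.363/1.381<3.16$.

**The threshold $2\pi$.** Let $\omega=1$, and suppose that $N<N_0=1/3.85$ and $|\theta|\le2\pi$ for all $t$. On $0\le t\le4\pi$ take

$$
\sigma=t/2,\qquad\Phi=\sigma,\qquad W=\sigma+\sin\sigma .
$$

By Lemma 2, $|\phi|\le\Phi$ near $t=0$. The quantity $w=\phi+\sin(2\sigma-\phi)$ is nondecreasing in $\phi$. So $|\phi|\le\sigma$ implies $-\sigma+\sin3\sigma\le w\le W$. For $\sigma\le\pi$ the left-hand side is at least $-W$, because $\sin3\sigma+\sin\sigma=4\sin\sigma\cos^2\sigma\ge0$. For $\sigma\ge\pi$ we have $w\ge0$ by (A.2).

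The remaining condition of Lemma 3 is that $f\ge0$ on $[0,2\pi]$, where

$$
f(\sigma)=1.925\sigma^2-\int_0^\sigma(s+\sin s)^2ds
=1.925\sigma^2-\frac{\sigma^3}3-2(\sin\sigma-\sigma\cos\sigma)-\frac\sigma2+\frac{\sin2\sigma}4 .
$$

For $\sigma\le1.4$ this holds because the integral is at most $4\sigma^3/3$. For larger $\sigma$ we use the following values.

| $\sigma$ | 1.4 | 2 | 2.5 | 3 | 4 | $2\pi$ |
|---|---|---|---|---|---|---|
| lower bound for $f(\sigma)$ | 0.74 | 0.36 | 0.13 | 0.53 | 3.99 | 2.73 |

Since $f''\le3.85$, on an interval of length $L$ the function $f$ is at least its smaller endpoint value minus $3.85L^2/8$. This difference is positive on each of the five intervals. Lemma 3 now gives $\theta(4\pi)>2\pi$, a contradiction.

**The PI filter.** Let $\omega_n=1$ and $\zeta=3/4$, so that $B_L=13/24$. In the plane $(\theta,\dot\theta)$, the separatrix $\dot\theta=S(\theta)$ of Remark 1 satisfies $S(0)=S_0$ and

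$$
S'=-\tfrac32\cos\theta-\frac{\sin\theta}{S},\qquad S(\theta)\sim\tfrac12(\pi-\theta)\quad\text{as }\theta\to\pi .
$$

Compare it with

$$
Y(\theta)=2\cos\tfrac\theta2\;R(s),\qquad s=\sin\tfrac\theta2,\qquad R(s)=1.572-1.48s+0.4s^2 .
$$

The polynomial $R$ is positive on $[0,1]$, and $R(1)=0.492$. Hence $S>Y$ near $\pi$. A direct computation shows that $R(s)\big(Y'+\frac32\cos\theta+\frac{\sin\theta}Y\big)$ equals

$$
P(s)=0.03144-0.243184s+1.08768s^2-2.136s^3+1.76s^4-0.48s^5 .
$$

The Bernstein coefficients of $P$, multiplied by $10^4$ and rounded down, are as follows.

| Interval | Coefficients |
|---|---|
| $[0,1/2]$ | 314, 71, 99, 133, 125, 97 |
| $[1/2,3/4]$ | 97, 83, 65, 44, 29, 27 |
| $[3/4,1]$ | 27, 24, 33, 62, 117, 199 |

Thus $P>0$ on $[0,1]$, and $S'<Y'$ at any point of $[0,\pi)$ where $S=Y$. At the rightmost such point we would have $S'\ge Y'$, so there is none. Hence $S_0>Y(0)=3.144$. By Remark 1, $\omega_l/B_L>1.572\cdot24/13>2.90$. ∎
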